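# Sharp Global Optimality Bounds for a Class of Quadratic Programs with Linear Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** For quadratic programs governed by $Ay+D\max(0,y)=Nu$, Chen and Ye proved that an M-stationary point is globally optimal if its adjoint multiplier is nonnegative. We study what holds without this sign condition. First, we identify the weakest test for global optimality that does not involve the control data. The test takes polynomial time when the state weight is a Stieltjes matrix. Second, we prove that every M-stationary point has objective value within an explicit factor of the global minimum, provided that a spectral parameter is less than one. If the state weight is a multiple of $A$ or $D$, this proviso reads $\lambda_{\max}(A^{-1}D)<8$. The factor and the number 8 are best possible, already for finite difference Laplacians as the mesh is refined. Third, for distributed controls with scalar weights, scalar $D$ and inactive control constraints, we find the exact worst-case factor for each Stieltjes matrix $A$ and each regularization parameter.

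**Key words:** Global optimality, M-stationary points, nonsmooth optimization, mathematical programs with equilibrium constraints.

## 1 Introduction

This paper concerns the quadratic program with linear complementarity constraints (QPLCC)

$$\begin{array}{ll}\min & f(y,u):=\frac12(y-y_d)^TH(y-y_d)+\frac\alpha2(u-u_d)^TM(u-u_d)\\ \text{s.t.} & 0\le Nu-Ay\ \perp\ Nu-Ay-Dy\ge0,\\ & Bu\le b,\end{array}\tag{1.1}$$

studied by Chen and Ye [6]. The state is $y\in R^n$, the control is $u\in R^m$, and $\alpha>0$. As in [6], the matrices $H,M,A,D$ are symmetric positive definite, $D$ is diagonal, and $B\in R^{l\times m}$ has rank $l$. With $y^+=\max(0,y)$, an equivalent form is

$$\min\ f(y,u)\qquad\text{s.t.}\qquad\Phi(y):=Ay+Dy^+=Nu,\quad Bu\le b.\tag{1.2}$$

Such state equations arise from discretized models of confined plasmas and of membranes partly covered by water [6, 8]. The map $\Phi$ is continuous and strongly monotone, so each control determines one state. The minimum value $f_{\min}$ is attained because $f$ is coercive. We call $A,D,H,y_d$ the *state data* and $N,M,\alpha,u_d,B,b$ the *control data*.

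Problem (1.1) is a mathematical program with equilibrium constraints. Two of the usual stationarity concepts take the following form [6, Definition 3.1].

**Definition 1.1** *A feasible point $(y,u)$ is M-stationary if there is a multiplier $(s',w,t)\in R^n\times R^n\times R^l$ with*

$$\begin{aligned}&H(y-y_d)+Aw+(A+D)s'=0,\\&\alpha M(u-u_d)-N^T(w+s')+B^Tt=0,\qquad\min(t,b-Bu)=0,\\&w_i=0\ \text{ if }y_i>0,\qquad s_i'=0\ \text{ if }y_i<0,\\&\min(w_i,s_i')>0\ \text{ or }\ w_is_i'=0\quad\text{if }y_i=0.\end{aligned}$$

*It is C-stationary if the last line is weakened to $w_is_i'\ge0$. We call $s=w+s'$ the adjoint multiplier.*

Every local solution of (1.1) is M-stationary [6, 16]. In the other direction, the global statement of [6, Theorem 2.1] says that an M-stationary point with $s\ge0$ is the unique global solution. That theorem gives no global information once a component of $s$ is negative.

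Later work allows negative adjoints in related problems. Ahmad Ali, Deckelnick and Hinze [1, 3] certify global optimality by a bound on a norm of the adjoint, for continuously differentiable nonlinearities. For the obstacle problem, conditions involving the adjoint, the state and the obstacle are given in [2] and by Christof and Wachsmuth [7]. These results are sufficient conditions to be checked at a computed point.

When $A,D,H$ are multiples of the identity, (1.2) is a regularized least squares fit of one neuron with a piecewise linear activation. For single neurons, constant-factor guarantees are known for gradient descent, for stationary points and for minimizers of a convex surrogate [9, 10, 11]. The idea of bounding all stationary values by a multiple of the optimum comes from that literature. Those models have no coupling between the components of the state, whereas the coupling through $A$ is our main concern.

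To state our results, put

$$\delta=\lambda_{\max}(A^{-1}D),\quad\beta=\lambda_{\max}(A^{-1}H)\,\lambda_{\max}(H^{-1}D),\quad\delta_0=\min(\delta,2),\quad\sigma=\frac{\beta\delta_0}{(2+\delta_0)^2}.\tag{1.3}$$

We always have $\beta\ge\delta$, with equality if $H$ is a multiple of $A$ or of $D$. Our main result, Theorem 2.1, bounds the value of an M-stationary point $(y^*,u^*)$ in two ways.

The first bound is additive and vanishes when $s\ge0$, so it contains the global statement of [6]. It equals the worst optimality gap over all compatible control data (Theorem 3.1). For diagonal $H$ it vanishes exactly when

$$D_{ii}s_i\ge-2H_{ii}|y_i^*|,\qquad i=1,\dots,n.\tag{1.4}$$

This part uses the classical Lagrangian sufficiency argument, and (1.4) resembles the conditions of [2, 7].

The second bound needs no information on the multiplier. If $\sigma<1$, then

$$f(y^*,u^*)\le\Big(\frac{1+\sigma}{1-\sigma}\Big)^2f_{\min}\tag{1.5}$$

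for all targets and all control data. When $\beta=\delta$, the factor is

$$\Big(1+\frac{\delta^2}{2(1+\delta)}\Big)^2\quad\text{for }\delta\le2,\qquad\qquad\Big(\frac{8+\delta}{8-\delta}\Big)^2\quad\text{for }2\le\delta<8.$$

The second regime and the breakdown at 8 are caused by the coupling. Theorem 3.2 shows that (1.5) is sharp for every pair $\delta\le\beta$ with $\sigma<1$, and that no finite factor depending only on $\delta,\beta$ exists when $\sigma\ge1$. The extremal problems can be built on finite difference Laplacians.

There is no breakdown if $H=M=N=I$, $D=dI$ and the control constraints are inactive. For this case Theorem 4.1 gives a finite factor for all $d$ and $\alpha$, which is exact for each Stieltjes matrix $A$.

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|x\|_Q^2=x^TQx$, and $\preceq$ for the semidefinite order. The sets $\mathcal J(x)$ and $\mathcal L(x)$ contain the indices of the positive and the negative components of $x$. The set of diagonal $n\times n$ matrices with entries in $[0,1]$ is $\mathcal D$. A *Stieltjes matrix* is a symmetric positive definite matrix with nonpositive off-diagonal entries. Its inverse is entrywise nonnegative, and its smallest eigenvalue has a nonnegative eigenvector [4]. On pairs $z=(y,u)$ we use the inner product

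$$\langle(y,u),(y',u')\rangle_f=y^THy'+\alpha u^TMu',$$

so that $f(z)=\frac12\|z-z_d\|_f^2$ with $z_d=(y_d,u_d)$.

## 2 M-stationary points

In this section we estimate the distance in value from an M-stationary point $z^*=(y^*,u^*)$ to the global minimum. Let $(s',w,t)$ be its multiplier and $s=w+s'$. Since $w_is_i'\ge0$ for all $i$, we can write $s'=\Lambda s$ with $\Lambda\in\mathcal D$ and

$$\Lambda_{ii}=1\ \text{ on }\mathcal J(y^*),\qquad\Lambda_{ii}=0\ \text{ on }\mathcal L(y^*),\qquad\Lambda_{ii}\in\{0,1\}\ \text{ on }\mathcal L(s).\tag{2.1}$$

The last property holds because $s_i<0$ forces $w_is_i'=0$. As in [6, Lemma 2.2], the stationarity equations become

$$\begin{aligned}&H(y^*-y_d)+(A+D\Lambda)s=0,\\&\alpha M(u^*-u_d)-N^Ts+B^Tt=0,\qquad\min(t,b-Bu^*)=0.\end{aligned}\tag{2.2}$$

For any feasible point $(y,u)$, put $h=y-y^*$ and $v=u-u^*$. The function $\max(0,\cdot)$ is nondecreasing and 1-Lipschitz, so

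$$(A+D\Lambda')h=Nv\qquad\text{for some }\Lambda'\in\mathcal D.\tag{2.3}$$

For a symmetric positive definite matrix $Q$, define

$$\psi_Q(y)=\tfrac12\|y-y^*\|_Q^2+s^TD(y^+-\Lambda y),\qquad\Gamma(Q)=-\min_{y\in R^n}\psi_Q(y).$$

The function $\psi_Q$ is coercive and vanishes at $y^*$, so $0\le\Gamma(Q)<\infty$. It depends on $\Lambda$ only through $s'=\Lambda s$. Although $\psi_Q$ may be nonconvex, its minimum can often be found exactly.

**Lemma 2.1** *(i) If $s\ge0$, then $\Gamma(Q)=0$.*

*(ii) If $Q$ is diagonal, then*

$$\Gamma(Q)=\sum_{i\in\mathcal L(s)}\frac{D_{ii}|s_i|}{2Q_{ii}}\Big(D_{ii}|s_i|-2Q_{ii}|y_i^*|\Big)^+.$$

*(iii) If $Q$ is a Stieltjes matrix and $Q,D,y^*,s,s'$ are rational, then $\Gamma(Q)$ can be computed exactly in polynomial time.*

**Proof:** Statement (i) follows from $y^+-\Lambda y\ge0$.

(ii) The minimization separates, and an index with $s_i\ge0$ contributes zero. Let $s_i<0$, and set $c_i=D_{ii}|s_i|$, $\epsilon_i=1-2\Lambda_{ii}$ and $h_i=y_i-y_i^*$. By (2.1), $\epsilon_i=\pm1$ and $y_i^+-\Lambda_{ii}y_i=(\epsilon_ih_i-|y_i^*|)^+$. Hence the $i$th term of $\psi_Q$ is

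$$\min\Big\{\tfrac12Q_{ii}h_i^2,\ \tfrac12Q_{ii}h_i^2-c_i\epsilon_ih_i+c_i|y_i^*|\Big\}.$$

Its minimum over $h_i$ is $\min\{0,\ c_i|y_i^*|-c_i^2/(2Q_{ii})\}$.

(iii) For $T\subseteq\mathcal L(s)$ let

$$\psi^T(y)=\tfrac12\|y-y^*\|_Q^2-s'^TDy+\sum_{i\notin\mathcal L(s)}D_{ii}s_iy_i^++\sum_{i\in\mathcal L(s)}D_{ii}s_i\mathbf 1_T(i)\,y_i,$$

and let $\pi(T)=\min_y\psi^T(y)$. Since $\psi_Q=\min_T\psi^T$, we have $\Gamma(Q)=-\min_T\pi(T)$. After the terms $y_i^+$ are replaced by epigraph variables, $\pi(T)$ is the value of a convex quadratic program. It can therefore be computed exactly in polynomial time [14].

We now use the partial minimization argument of Topkis [15]. With $\vee$ and $\wedge$ denoting componentwise maximum and minimum,

$$\psi^{T\cup T'}(y\vee y')+\psi^{T\cap T'}(y\wedge y')\le\psi^T(y)+\psi^{T'}(y').$$

Indeed, terms that depend on a single $y_i$ and not on $T$ contribute equally to both sides. Each remaining term is a nonpositive multiple of $y_iy_j$ or of $\mathbf 1_T(i)y_i$. To these we apply the inequality $(a\vee a')(c\vee c')+(a\wedge a')(c\wedge c')\ge ac+a'c'$ for real numbers.

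Taking minimizers $y,y'$ on the right shows that $\pi$ is submodular. A submodular set function with a polynomial time value oracle can be minimized in polynomial time [12]. ∎

The next lemma compares the increment $h$ of the state with the increment $g$ predicted by a linearization. It is a global, symmetric counterpart of the tangential cone condition of [13], which was verified locally for the continuous state equation in [8]. For the use of angles in nonlinear least squares, see also [5].

**Lemma 2.2** *Let $\Lambda,\Lambda'\in\mathcal D$ be arbitrary, and let $(A+D\Lambda)g=(A+D\Lambda')h$. Then*

$$\|g-h\|_H^2\le\sigma\|g+h\|_H^2.$$

**Proof:** Put $k=g-h$ and $p=g+h$. Then $Ak=D(\Lambda'h-\Lambda g)$. From $2k_ih_i=k_ip_i-k_i^2$ and $-2k_ig_i=-k_ip_i-k_i^2$ we get

$$k_i(\Lambda'_{ii}h_i-\Lambda_{ii}g_i)\le(k_ih_i)^++(-k_ig_i)^+=\tfrac12\big(|k_ip_i|-k_i^2\big)^+.$$

Therefore

$$k^TAk\le\tfrac12\sum_iD_{ii}\big(|k_ip_i|-k_i^2\big)^+.\tag{2.4}$$

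Let $\mu=4/(2+\delta_0)\ge1$. We also have

$$(\mu-1)\,k^TAk\ge\frac{\mu-1}{\delta_0}\,k^TDk.\tag{2.5}$$

For $\delta\le2$ this follows from $D\preceq\delta A$, and for $\delta>2$ both sides vanish. Multiplying (2.4) by $\mu$ and subtracting (2.5) gives

$$k^TAk\le\sum_iD_{ii}\Big[\frac\mu2\big(|k_ip_i|-k_i^2\big)^+-\frac{\mu-1}{\delta_0}k_i^2\Big].$$

If the positive part is zero, the bracket is nonpositive. Otherwise, since $\mu/2+(\mu-1)/\delta_0=1/\delta_0$, the bracket equals

$$\frac\mu2|k_ip_i|-\frac{k_i^2}{\delta_0}\le\frac{\mu^2\delta_0}{16}p_i^2=\frac{\delta_0}{(2+\delta_0)^2}p_i^2.$$

Thus $k^TAk\le\delta_0(2+\delta_0)^{-2}p^TDp$. The result follows from $H\preceq\lambda_{\max}(A^{-1}H)A$ and $D\preceq\lambda_{\max}(H^{-1}D)H$. ∎

We can now prove the main result.

**Theorem 2.1** *Let $(y^*,u^*)$ be an M-stationary point of (1.1), and let $\sigma$ be given by (1.3).*

1. *We have $f(y^*,u^*)-f_{\min}\le\Gamma(H)$. If $\Gamma(H)=0$, then $(y^*,u^*)$ is the unique global solution. This is so if $s\ge0$, and also if $H$ is diagonal and (1.4) holds.*

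2. *If $\sigma<1$, then*
$$f(y^*,u^*)\le\Big(\frac{1+\sigma}{1-\sigma}\Big)^2f_{\min}.$$

3. *If $\sigma\le1$ and $f_{\min}=0$, then $(y^*,u^*)$ is the unique global solution.*

**Proof:** Let $z=(y,u)$ be feasible, and put $x=z-z^*=(h,v)$ and $e=z^*-z_d$. Complementarity gives

$$-t^TBv=t^T(b-Bu)\ge0.\tag{2.6}$$

1\. Since $\Lambda y^*=(y^*)^+$, the two state equations give $Nv-(A+D\Lambda)h=D(y^+-\Lambda y)$. By (2.2) and (2.6),

$$\langle e,x\rangle_f=s^TD(y^+-\Lambda y)+t^T(b-Bu).$$

Adding $\frac12\|x\|_f^2$, we obtain

$$f(z)-f(z^*)=\psi_H(y)+\frac\alpha2\|v\|_M^2+t^T(b-Bu).\tag{2.7}$$

The right side is at least $-\Gamma(H)+\frac\alpha2\|v\|_M^2$, and $v\ne0$ whenever $z\ne z^*$. This proves the estimate and the uniqueness. The two special cases follow from Lemma 2.1.

2\. Let $g=(A+D\Lambda)^{-1}Nv$ and $\hat x=(g,v)$. By (2.2) and (2.6),

$$\langle e,\hat x\rangle_f=-s^T(A+D\Lambda)g+s^TNv-t^TBv\ge0.\tag{2.8}$$

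By (2.3) and Lemma 2.2,

$$\|\hat x-x\|_f^2=\|g-h\|_H^2\le\sigma\|g+h\|_H^2\le\sigma\|\hat x+x\|_f^2.\tag{2.9}$$

Put $\kappa=(1-\sigma)/(1+\sigma)>0$. Expanding (2.9) gives $2\langle\hat x,x\rangle_f\ge\kappa(\|\hat x\|_f^2+\|x\|_f^2)$, and hence

$$\|x-\kappa\hat x\|_f^2=\|x\|_f^2-2\kappa\langle\hat x,x\rangle_f+\kappa^2\|\hat x\|_f^2\le(1-\kappa^2)\|x\|_f^2.$$

With $\rho=\sqrt{1-\kappa^2}$, inequality (2.8) now yields

$$\langle e,x\rangle_f\ge\langle e,x-\kappa\hat x\rangle_f\ge-\rho\|e\|_f\|x\|_f.$$

Consequently

$$2f(z)=\|e+x\|_f^2\ge\|e\|_f^2-2\rho\|e\|_f\|x\|_f+\|x\|_f^2\ge(1-\rho^2)\|e\|_f^2.\tag{2.10}$$

That is, $f(z)\ge\kappa^2f(z^*)$ for every feasible $z$.

3\. Here $z_d$ is feasible and is the only global solution. Take $z=z_d$, so that $x=-e$, and define $g,\hat x$ as above. Inequality (2.8) holds for every $\sigma$. Together with Lemma 2.2 it gives

$$0\ge\langle x,\hat x\rangle_f=\tfrac14\big(\|g+h\|_H^2-\|g-h\|_H^2\big)+\alpha\|v\|_M^2\ge\alpha\|v\|_M^2.$$

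Hence $v=0$ and $z^*=z_d$. ∎

If $A$ and $H$ are diagonal, the equation in Lemma 2.2 gives $|g_i-h_i|\le\frac\delta{2+\delta}|g_i+h_i|$ for each $i$. The proof of statement 2 then gives a finite factor for every $\delta$. The breakdown established in the next section therefore requires coupling.

Both bounds improve when the control data are known. In part (i) below, the control cost is used to gain coercivity in the state, in the spirit of [1, 7].

**Corollary 2.1** *Let $(y^*,u^*)$ be an M-stationary point of (1.1).*

*(i) If $\tau\ge0$ and $H_\tau=H+2\tau A-\frac{\tau^2}\alpha NM^{-1}N^T$ is positive definite, then $f(y^*,u^*)-f_{\min}\le\Gamma(H_\tau)$.*

*(ii) Let $\Delta=A^{-1}-(A+D)^{-1}$ and $\nu=\lambda_{\max}(H\Delta)\lambda_{\max}(M^{-1}N^T\Delta N)$. Statement 2 of Theorem 2.1 holds with $\sigma$ replaced by $\sigma_\alpha=\sigma\nu/(\nu+4\alpha\sigma)$ in both its hypothesis and its conclusion.*

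**Proof:** (i) By (2.3), $h^TNv\ge h^TAh$. Expanding $\alpha\|v-\frac\tau\alpha M^{-1}N^Th\|_M^2\ge0$ therefore gives $\alpha\|v\|_M^2\ge h^T(H_\tau-H)h$. So the right side of (2.7) is at least $\psi_{H_\tau}(y)$.

(ii) The inverses of $A+D\Lambda$ and $A+D\Lambda'$ both lie between $(A+D)^{-1}$ and $A^{-1}$ in the semidefinite order. Their difference is thus $\Delta^{1/2}Z\Delta^{1/2}$ with $\|Z\|\le1$. Applying it to $Nv$ gives $\|g-h\|_H^2\le\nu\|v\|_M^2$. Combining this with Lemma 2.2, we find

$$(\nu+4\alpha\sigma)\|g-h\|_H^2\le\sigma\nu\big(\|g+h\|_H^2+4\alpha\|v\|_M^2\big).$$

Hence $\|\hat x-x\|_f^2\le\sigma_\alpha\|\hat x+x\|_f^2$, which replaces (2.9). ∎

## 3 Other stationary points and sharpness

We first extend the multiplicative bound to weaker notions of stationarity. We then show that both bounds of Theorem 2.1 are sharp, the multiplicative one even among strict local solutions.

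**Proposition 3.1** *Statements 2 and 3 of Theorem 2.1 hold at every feasible point that satisfies (2.2) with some $s$, $t$ and $\Lambda\in\mathcal D$.*

**Proof:** Their proofs do not use (2.1). ∎

This covers all C-stationary points. It also covers, for every $\epsilon>0$, the solutions of the system $F_\epsilon=0$ to which the Newton-like method of [6, Section 4] is applied.

The condition $s\ge0$ does not refer to the control data. The next theorem shows that $\Gamma(H)=0$ is the weakest sufficient condition of this kind.

**Theorem 3.1** *Let $(y^*,u^*)$ be M-stationary with multiplier $(s',w,t)$. Consider all problems (1.1) with the same state data, together with their M-stationary points that have the same $y^*,s',w$. The supremum of $f-f_{\min}$ over these points is $\Gamma(H)$. In particular, all of them are global solutions if and only if $\Gamma(H)=0$.*

**Proof:** By Theorem 2.1, the supremum is at most $\Gamma(H)$. For the converse, let $\hat y$ minimize $\psi_H$. Choose $m=l=n$ and

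$$N=M=B=I,\qquad u_d=\Phi(y^*)-s/\alpha,\qquad b>\max(\Phi(y^*),\Phi(\hat y)).$$

Then $(y^*,\Phi(y^*))$ is M-stationary with multiplier $(s',w,0)$, and $(\hat y,\Phi(\hat y))$ is feasible. By (2.7),

$$f(y^*,\Phi(y^*))-f(\hat y,\Phi(\hat y))=\Gamma(H)-\frac\alpha2\|\Phi(\hat y)-\Phi(y^*)\|^2.$$

Now let $\alpha\downarrow0$. ∎

For the multiplicative bound, a single control will suffice. Let $\varrho(A,D,H)$ be the infimum of $f_{\min}/f(z^*)$, taken over all problems (1.1) with the given $A,D,H$ and $m=l=1$, and over all their strict local solutions $z^*$ with $f(z^*)>0$.

**Lemma 3.1** *Let $g,h$ be distinct nonzero vectors with $\Phi(h)+\Phi(-g)=0$, and let*

$$c=\frac{g^THh}{\|g\|_H\|h\|_H}.$$

*Then $\varrho(A,D,H)\le(c^+)^2$. If $c<0$, some problem with $m=l=1$ has $f_{\min}=0$ and a strict local solution of positive value.*

**Proof:** Take $N=\Phi(h)$, $M=B=1$ and $b=2$, and put $x=(h,1)$ and $\hat x=(g,1)$. Since $\Phi$ is injective and positively homogeneous, the feasible set is

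$$\{ux:0\le u\le2\}\cup\{u\hat x:u\le0\}.$$

Let $c_\alpha$ be the cosine of the angle between $x$ and $\hat x$ in $\langle\cdot,\cdot\rangle_f$. These vectors are linearly independent, so $|c_\alpha|<1$. Also $c_\alpha\to c$ as $\alpha\downarrow0$.

Put $\eta_0=\langle x,\hat x\rangle_f/\|\hat x\|_f^2$ and choose $z_d=x-\eta\hat x$ with $\eta>\eta_0$. The unique minimizer of $f$ on the line spanned by $\hat x$ is $z^*=(\eta_0-\eta)\hat x$. Its control is negative, so it is a strict local solution. Its value is

$$f(z^*)=\tfrac12(1-c_\alpha^2)\|x\|_f^2>0,$$

independently of $\eta$.

If $c<0$, then $\eta_0<0$ for small $\alpha$, and we may take $\eta=0$. Then $z_d=x$ is feasible and $f_{\min}=0$.

If $c\ge0$, consider the feasible point $(1-c_\alpha^2)x$. As $\eta\downarrow\eta_0$, its value tends to

$$\tfrac12\|\eta_0\hat x-c_\alpha^2x\|_f^2=\tfrac12c_\alpha^2(1-c_\alpha^2)\|x\|_f^2=c_\alpha^2f(z^*).$$

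Thus $\varrho(A,D,H)\le c_\alpha^2$, and we let $\alpha\downarrow0$. ∎

Let $A$ be a Stieltjes matrix with smallest eigenvalue $\lambda$ and a corresponding unit eigenvector $\phi\ge0$. Define

$$\chi=\lambda^2\sum_i\phi_i^2\,(A^{-2})_{ii}.$$

This number is small for finite difference Laplacians on fine grids. To see this, take the standard Dirichlet difference operator for the negative Laplacian on $(0,1)^r$, with $P$ interior points in each direction. Its eigenvalues are

$$4(P+1)^2\sum_{a=1}^r\sin^2\frac{\pi j_a}{2(P+1)}\ \ge\ 4j_1^2,\qquad j\in\{1,\dots,P\}^r.$$

Moreover $\lambda\le r\pi^2$ and $\phi_i^2\le(2/P)^r$. Hence, for fixed $r$,

$$\chi\le\lambda^2\max_i\phi_i^2\ \mathrm{tr}\,A^{-2}\le r^2\pi^4\Big(\frac2P\Big)^rP^{r-1}\sum_{j_1\ge1}\frac1{16j_1^4}=O(1/P).$$

The following theorem therefore applies to these matrices in every dimension.

**Theorem 3.2** *Let $0<\delta\le\beta$, and define $\delta_0,\sigma$ by (1.3). Let $A^{(j)}$ be any sequence of Stieltjes matrices of order at least two, with $\lambda^{(j)},\phi^{(j)},\chi^{(j)}$ as above and $\chi^{(j)}\to0$. Put*

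$$D^{(j)}=\delta\lambda^{(j)}I,\qquad H^{(j)}=I+(\beta/\delta-1)\,\phi^{(j)}(\phi^{(j)})^T,$$

*so that $H^{(j)}=I$ when $\beta=\delta$. These triples have the parameters $\delta$ and $\beta$, and*

$$\lim_{j\to\infty}\varrho(A^{(j)},D^{(j)},H^{(j)})=\begin{cases}\big(\frac{1-\sigma}{1+\sigma}\big)^2&\text{if }\sigma<1,\\0&\text{if }\sigma\ge1.\end{cases}$$

*If $\sigma>1$, then for each large $j$ some problem with these matrices has $f_{\min}=0$ and a strict local solution of positive value.*

**Proof:** We drop the index $j$. Dividing the state equation by $\lambda$, we may assume that $\lambda=1$. The matrix $H$ has the eigenvalue $\beta/\delta$ on $\phi$ and is the identity on $\phi^\perp$. So $\lambda_{\max}(A^{-1}H)=\beta/\delta$ and $\lambda_{\max}(H^{-1}D)=\delta$, as required.

Local solutions are M-stationary, so Theorem 2.1 gives the lower bound for $\varrho$. By Lemma 3.1, it remains to construct $g,h$ with $\Phi(h)+\Phi(-g)=0$ whose cosine tends to $(1-\sigma)/(1+\sigma)$.

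For a vector $\xi\in\{-1,0,1\}^n$, set

$$q_i=\frac{\xi_i^2\phi_i}{\delta_0},\qquad k=\delta A^{-1}q,\qquad p_i=\xi_i(2q_i+k_i),\qquad g=\frac{p+k}2,\qquad h=\frac{p-k}2.$$

Then $q\ge0$, $k\ge0$ and

$$(h_i,g_i)=\begin{cases}(q_i,\ q_i+k_i)&\text{if }\xi_i=1,\\(-q_i-k_i,\ -q_i)&\text{if }\xi_i=-1,\\(-k_i/2,\ k_i/2)&\text{if }\xi_i=0.\end{cases}$$

In each case $h_i^++(-g_i)^+=q_i$. Therefore $\Phi(h)+\Phi(-g)=-Ak+\delta q=0$.

We choose $\xi$ at random. Let $\theta=\delta_0/\delta\in(0,1]$. Let the $\xi_i$ be independent, taking each of the values $1$ and $-1$ with probability $\theta/2$, and the value $0$ otherwise. Denote by $a_i$ the $i$th column of $A^{-1}$. Since $A^{-1}\phi=\phi$,

$$k-\phi=\frac1\theta\sum_i(\xi_i^2-\theta)\phi_ia_i,\qquad\mathbb E\|k-\phi\|^2=\frac{1-\theta}\theta\,\chi.$$

Also $\|a_i\|\ge\phi^Ta_i=\phi_i$, which gives $\sum_i\phi_i^4\le\chi$. Thus the random variables

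$$X=\sum_i\xi_i^2\phi_i^2-\theta,\qquad Y=\sum_i\xi_i\phi_i^2$$

have mean zero and variance at most $\chi$. We can therefore fix $\xi$ so that

$$\|k-\phi\|^2+X^2+Y^2\le(1+1/\theta)\chi.$$

Now let $j\to\infty$. From $p_i=(1+2/\delta_0)\xi_i\phi_i+\xi_i(k_i-\phi_i)$ we obtain

$$\phi^Tp\to0,\qquad\|p\|^2\to\theta\Big(1+\frac2{\delta_0}\Big)^2=\frac{(2+\delta_0)^2}{\delta\delta_0}=\frac\beta{\delta\sigma}.$$

Since $\|H\|=\beta/\delta$ is fixed and $\|k-\phi\|\to0$, it follows that

$$\|k\|_H^2\to\frac\beta\delta,\qquad\|p\|_H^2\to\frac\beta{\delta\sigma},\qquad k^THp\to0.$$

In particular $g$ and $h$ are distinct and nonzero for large $j$, and

$$\frac{g^THh}{\|g\|_H\|h\|_H}=\frac{\|p\|_H^2-\|k\|_H^2}{\|p+k\|_H\|p-k\|_H}\to\frac{1-\sigma}{1+\sigma}.$$

This limit is negative if $\sigma>1$. Lemma 3.1 now gives the remaining assertions. ∎

## 4 Distributed controls

The problems in Theorem 3.2 have one control. We now treat the opposite case of one control for each state component, where a finite factor exists for a nonlinearity of any size. We need a resolvent estimate. Its proof uses the classical device, familiar from Weyl discs, of enclosing a family of resolvents in a ball.

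**Lemma 4.1** *Let $\lambda,d,\omega>0$ and $c=\lambda(\lambda+d)+\omega^2$. Let $A,X,X'$ be real symmetric matrices with $A\succeq\lambda I$ and $0\preceq X,X'\preceq dI$. Then*

$$\big\|(A+X+\mathrm i\omega I)^{-1}-(A+X'+\mathrm i\omega I)^{-1}\big\|\le\frac d{\sqrt{c^2+\omega^2d^2}}.$$

**Proof:** Put $\tau=\omega d^2/(2c)$, $\gamma=d/2+\mathrm i\tau$ and $r=|\gamma|$. The spectrum of $X$ lies in $[0,d]$, so $\|X-\gamma I\|\le r$. Write $\dagger$ for the conjugate transpose, and let

$$T=A+(\gamma+\mathrm i\omega)I,\qquad Q=T^\dagger T-r^2I=A^2+dA+(\omega^2+2\omega\tau)I\succeq(c+2\omega\tau)I.$$

Given a complex vector $\xi$, put $\zeta=(A+X+\mathrm i\omega I)^{-1}\xi$. Then $\xi-T\zeta=(X-\gamma I)\zeta$, so $\|\xi-T\zeta\|\le r\|\zeta\|$. Squaring gives

$$\zeta^\dagger Q\zeta-2\,\mathrm{Re}\,\zeta^\dagger T^\dagger\xi+\|\xi\|^2\le0.$$

The matrices $T,T^\dagger,Q$ commute. Completing the square with $\zeta_0=Q^{-1}T^\dagger\xi$, we obtain

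$$(\zeta-\zeta_0)^\dagger Q(\zeta-\zeta_0)\le\xi^\dagger(TQ^{-1}T^\dagger-I)\xi=r^2\,\xi^\dagger Q^{-1}\xi.$$

Hence $\|\zeta-\zeta_0\|\le r\|\xi\|/(c+2\omega\tau)$. The vector $\zeta_0$ does not depend on $X$, so the same estimate holds for $X'$. The norm in the lemma is therefore at most

$$\frac{2r}{c+2\omega\tau}=\frac{d\sqrt{c^2+\omega^2d^2}/c}{(c^2+\omega^2d^2)/c}=\frac d{\sqrt{c^2+\omega^2d^2}}.\qquad∎$$

**Theorem 4.1** *Let $H=M=N=I$, $D=dI$ and $\lambda=\lambda_{\min}(A)$. Let $(y^*,u^*)$ be an M-stationary point with $t=0$, which is the case if $Bu^*<b$. Then*

$$f(y^*,u^*)\le\Big(1+\frac{\alpha d^2}{(1+\alpha\lambda(\lambda+d))^2}\Big)f_{\min}.\tag{4.1}$$

*For each Stieltjes matrix $A$ and all $d,\alpha>0$, no smaller factor is valid for all $y_d,u_d,B,b$, even among strict local solutions with $Bu^*<b$.*

**Proof:** Let $z$ be feasible, and define $e$ and $x=(h,v)$ as in the proof of Theorem 2.1. Put $G=A+d\Lambda$, $G'=A+d\Lambda'$ and $\omega=\alpha^{-1/2}$. By (2.2) and (2.3), $e=(-Gs,\ s/\alpha)$ and $x=(h,\ G'h)$.

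Set $\xi=(G-\mathrm i\omega I)s$ and $\xi'=(G'+\mathrm i\omega I)h$. Then $\|\xi\|=\|e\|_f$, $\|\xi'\|=\omega\|x\|_f$ and

$$\langle e,x\rangle_f=s^T(G'-G)h=\xi^\dagger\big[(G+\mathrm i\omega I)^{-1}-(G'+\mathrm i\omega I)^{-1}\big]\xi'.$$

Lemma 4.1 gives $|\langle e,x\rangle_f|\le\rho\|e\|_f\|x\|_f$ with $\rho=\omega d/\sqrt{c^2+\omega^2d^2}$. As in (2.10), $f(z)\ge(1-\rho^2)f(y^*,u^*)$. The number $1/(1-\rho^2)=1+\omega^2d^2/c^2$ is the factor in (4.1).

For sharpness, let $\phi\ge0$ be a unit eigenvector of $A$ for $\lambda$. Fix $y^*<0$ and take

$$u^*=Ay^*,\qquad y_d=y^*-\lambda\phi,\qquad u_d=u^*+\phi/\alpha,\tag{4.2}$$

with $B=I$ and $b$ large. Near $(y^*,u^*)$ the feasible set coincides with the subspace $u=Ay$. The residual $e=(\lambda\phi,-\phi/\alpha)$ is orthogonal to this subspace in $\langle\cdot,\cdot\rangle_f$. Thus $(y^*,u^*)$ is a strict local solution, with $2f(y^*,u^*)=(1+\alpha\lambda^2)/\alpha$.

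Let $\mu=d/(1+\alpha(\lambda+d)^2)$. The point $(\mu\phi,\ \mu(\lambda+d)\phi)$ is feasible. As $y^*\to0$, twice its value tends to

$$(\mu+\lambda)^2+\alpha\Big(\mu(\lambda+d)-\frac1\alpha\Big)^2=\frac{(1+\alpha\lambda(\lambda+d))^2}{\alpha(1+\alpha(\lambda+d)^2)}.$$

Since $(1+\alpha\lambda^2)(1+\alpha(\lambda+d)^2)=(1+\alpha\lambda(\lambda+d))^2+\alpha d^2$, the ratio of the two values tends to the factor in (4.1). ∎

The example below shows the size of the bounds and the failure beyond the threshold.

**Example 4.1** (1) Let $A$ be the five-point Dirichlet difference matrix on the unit square, and let $D=H=I$. This discretizes the model equation $-\Delta y+\max(0,y)=Nu$. On every uniform grid,

$$\lambda=8(P+1)^2\sin^2\frac\pi{2(P+1)}\ge16.$$

Hence $\beta=\delta\le1/16$ and $\sigma\le1/33^2$. For all targets and all control data, every M-stationary point satisfies

$$f(y^*,u^*)\le(545/544)^2f_{\min}\le1.0037\,f_{\min}.$$

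(2) With the same matrices, let $M=N=I$. Use the data (4.2) with $y^*=-\epsilon\phi$, where $\phi>0$ and $\epsilon>0$. The adjoint multiplier is $s=-\phi$, so the sign condition of [6] fails in every component. Nevertheless (1.4) holds for $\epsilon\ge1/2$, and then $(y^*,u^*)$ is the unique global solution.

(3) Let $H=I$, $D=12I$, $M=\alpha=B=u_d=1$, $b=2$ and

$$A=\begin{pmatrix}51&-15&0\\-15&10&-15\\0&-15&51\end{pmatrix},\qquad N=\begin{pmatrix}108\\0\\-108\end{pmatrix},\qquad y_d=\begin{pmatrix}1\\-3\\-3\end{pmatrix}.$$

The eigenvalues of $A$ are $1,51,60$, so $\beta=\delta=12$. The state is $u\,(1,-3,-3)^T$ for $u\ge0$ and $u\,(3,3,-1)^T$ for $u\le0$. As a function of the control, the objective is

$$\begin{cases}10(u-1)^2&\text{if }u\ge0,\\10u^2+2u+10&\text{if }u\le0.\end{cases}$$

Thus $f_{\min}=0$, while $u=-1/10$ gives a strict local solution of value $9.9$.

**Final Remark** The sign condition of [6] can be replaced by $\Gamma(H)=0$, and no weaker condition suffices unless the control data are used. This condition need not be necessary for one fixed problem. If it fails and $\sigma<1$, the M-stationary point is still globally optimal up to the sharp factor (1.5). The proof of (1.5) uses only that the slopes of the nonlinearity lie in $[0,1]$. It therefore also applies to feasible solutions of (2.2) with $\Lambda\in\mathcal D$ when $\max(0,\cdot)$ is replaced by any nondecreasing 1-Lipschitz function.

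## References

[1] A. Ahmad Ali, K. Deckelnick and M. Hinze, *Global minima for semilinear optimal control problems*, Comput. Optim. Appl., 65(2016), 261-288.

[2] A. Ahmad Ali, K. Deckelnick and M. Hinze, *Global minima for optimal control of the obstacle problem*, arXiv:1810.08556.

[3] A. Ahmad Ali, K. Deckelnick and M. Hinze, *Sufficient conditions for unique global solutions in optimal control of semilinear equations with $C^1$-nonlinearity*, arXiv:1902.09639.

[4] A. Berman and R.J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, Philadelphia, 1994.

[5] G. Chavent, *Nonlinear Least Squares for Inverse Problems*, Springer, 2009.

[6] X. Chen and J.J. Ye, *A class of quadratic programs with linear complementarity constraints*, Set-Valued Var. Anal., 17(2009), 113-133.

[7] C. Christof and G. Wachsmuth, *On second-order optimality conditions for optimal control problems governed by the obstacle problem*, arXiv:1906.09065.

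[8] C. Clason and V.H. Nhu, *Bouligand-Landweber iteration for a non-smooth ill-posed problem*, arXiv:1803.02290.

[9] I. Diakonikolas, V. Kontonis, C. Tzamos and N. Zarifis, *Learning a single neuron with adversarial label noise via gradient descent*, arXiv:2206.08918.

[10] S. Frei, Y. Cao and Q. Gu, *Agnostic learning of a single neuron with gradient descent*, arXiv:2005.14426.

[11] A. Gollakota, P. Gopalan, A.R. Klivans and K. Stavropoulos, *Agnostically learning single-index models using omnipredictors*, arXiv:2306.10615.

[12] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[13] M. Hanke, A. Neubauer and O. Scherzer, *A convergence analysis of the Landweber iteration for nonlinear ill-posed problems*, Numer. Math., 72(1995), 21-37.

[14] M.K. Kozlov, S.P. Tarasov and L.G. Khachiyan, *Polynomial solvability of convex quadratic programming*, Soviet Math. Dokl., 20(1979), 1108-1111.

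[15] D.M. Topkis, *Minimizing a submodular function on a lattice*, Oper. Res., 26(1978), 305-321.

[16] J.J. Ye, *Necessary and sufficient optimality conditions for mathematical programs with equilibrium constraints*, J. Math. Anal. Appl., 307(2005), 350-369.
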